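\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\prox}{\operatorname{prox}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}{Remark}

\begin{document}
\title{Near-optimality of the linear rate of the Gauss-Newton method\\ under majorant condition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how fast a nonlinear least squares problem with nonzero residual can be solved when its Jacobian satisfies a majorant condition. The Gauss-Newton method converges locally with a linear factor $\theta$. We prove that this rate is forced by the hypothesis. In $n$ variables, the best asymptotic factor that a deterministic method can guarantee, even with unlimited memory and derivatives of all orders, is smaller than $\theta$ by an amount that is positive but exponentially small in $n$. The two special cases unified by the majorant condition behave differently. Under the Lipschitz condition the best factor is $1-\sqrt{(1-\theta)/(1+\theta)}$, up to an exponentially small term, and under Smale's condition it is zero.
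\end{abstract}

\section{Introduction}\label{sec:int}
Let $\Omega\subseteq\R^n$ be open and let $F:\Omega\to\R^m$, $m\geq n$, be continuously differentiable. The standard local solver for the nonlinear least squares problem
\begin{equation}\label{eq:p}
\min\;\tfrac12\|F(x)\|^2
\end{equation}
is the Gauss-Newton method
$$
x_{k+1}=G_F(x_k):=x_k-\left[F'(x_k)^TF'(x_k)\right]^{-1}F'(x_k)^TF(x_k),\qquad k=0,1,\ldots.
$$
Suppose that $F'$ is Lipschitz and has full rank near a solution $x_*$. Then the method converges quadratically if $F(x_*)=0$, but in general only linearly if the residual is small and nonzero (see \cite{DS}).

The Lipschitz hypothesis has been weakened in several works (see \cite{AAM,CL,FGO,G}). Ferreira, Gon\c calves and Oliveira \cite{FGO} bound the variation of $F'$ along the rays issuing from $x_*$ by means of a scalar majorant function $f$. Their hypothesis covers both the Lipschitz condition and Smale's condition. In this literature, optimality refers to the convergence radius. As for the rate, Remark~1 of \cite{FGO} contrasts the Gauss-Newton method with Newton's method, whose speed does not suffer from the residual. The majorant condition, however, provides no second derivative at $x_*$. This suggests the following question: \emph{is the linear rate a defect of the Gauss-Newton method, or is it forced by the majorant condition?}

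Our aim is to show that it is forced. Let $c$ bound the residual, let $\beta$ bound the pseudoinverse of $F'(x_*)$, and put $\theta=c\beta^2D^+f'(0)$. Under each of the three hypotheses of \cite{FGO}, the worst-case factor of the Gauss-Newton method is $\theta$. We determine the best factor over all deterministic methods, in a fixed dimension $n$ and as the number of iterations tends to infinity:
\begin{center}
\begin{tabular}{ll}
majorant condition: & $\theta-e^{-\Theta(n)}$,\\[2pt]
Lipschitz condition: & $1-\sqrt{(1-\theta)/(1+\theta)}-O(e^{-an})$, with $a=a(\theta)>0$,\\[2pt]
Smale's condition: & $0$.
\end{tabular}
\end{center}
The first line is the main result. The third is classical and is included for comparison.

Local oracles and resisting oracles are due to Nemirovsky and Yudin \cite{NY}, whose bounds in fixed dimension do not identify the convergence factor. Sharp factors are known when the dimension exceeds the number of iterations. In that regime, Guille-Escuret et al.\ \cite{GGIM} proved that gradient descent is optimal among first-order methods under a restricted secant inequality and an upper error bound. Theirs is the work closest to our main result, and we borrow from it the idea of placing the solution at the end of a chain of orthogonal steps of geometrically decreasing length. In the same regime, Drori and Taylor \cite{DT} found the exact bound for smooth strongly convex functions. Lower bounds that hold for every iteration count are known for restricted, linear, classes of algorithms \cite{ASS,LS}. For least squares, Yudin and Gasnikov \cite{YG} recently proved lower bounds up to constant factors for methods satisfying a span condition, including a positive-residual case under a Polyak--\L ojasiewicz inequality.

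These results do not answer our question, for three reasons. A least squares method sees $F$, and not only the objective. The majorant condition restricts $F'$ along entire rays, and not only at the iterates. Above all, a local rate concerns $k\to\infty$ with $n$ fixed, so the orthogonal directions run out and cutting-plane and quasi-Newton techniques become available. Our construction reuses the directions indefinitely, at a cost that is exponentially small in $n$.

Notation and standard facts are collected in Sect.~\ref{sec:not}. The main theorem is stated in Sect.~\ref{sec:main}. Its upper bounds are proved in Sect.~\ref{sec:upper}. In Sect.~\ref{sec:rel} the lower bound is reduced to the construction of certain scalar functions, which is carried out in Sect.~\ref{sec:worst}, and Sect.~\ref{sec:proof} completes the proof. The two special cases are treated in Sect.~\ref{sec:special}.

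\subsection{Notation and auxiliary results}\label{sec:not}
Norms are Euclidean or spectral, and $B(a,\delta)$, $B[a,\delta]$ are the open and closed balls. If $A$ has full column rank, then $A^\dagger=(A^TA)^{-1}A^T$. The right derivative is denoted by $D^+$.

Two functions have the same \emph{germ} at $x$ if they agree on some neighborhood of $x$. A \emph{method} is any rule that assigns a point $x_{k+1}\in\R^n$ to the points $x_0,\ldots,x_k$ and the germs of $F$ at these points. Thus a method may use all existing derivatives at all previous points, as well as the parameters of the problem class. Every point at which $F$ is evaluated counts as an iterate. A rule that can break down is completed arbitrarily.

Let $\mathcal P$ be a class of pairs $(F,x_*)$. A method \emph{guarantees the factor} $q$ on $\mathcal P$ if for each $(F,x_*)\in\mathcal P$ there is $\delta>0$ such that, for all $x_0\in B(x_*,\delta)$, the iterates stay in the domain of $F$ and
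$$
\limsup_{k\to\infty}\|x_k-x_*\|^{1/k}\leq q.
$$
The \emph{optimal factor} $q(\mathcal P)$ is the infimum of the factors guaranteed by some method.

We fix two $C^\infty$ functions. The function $\chi:\R\to[-1,1]$ is odd, satisfies $0\leq\chi'\leq1$, equals $t$ for $|t|\leq1/2$, and is constant on $[1,\infty)$. The function $\zeta:\R\to[0,1]$ is nonincreasing, equals $1$ on $(-\infty,1/2]$, and vanishes on $[1,\infty)$.

\begin{proposition}\label{pr:ball}
Let $B[p,r]$ be the smallest ball containing a nonempty compact set $S\subset\R^n$. Then $p$ is a convex combination $\sum\lambda_iw_i$ of points $w_i\in S$ with $\|w_i-p\|=r$, and
$$
\textstyle\sum\lambda_i\|w_i-x\|^2=r^2+\|x-p\|^2,\qquad x\in\R^n.
$$
\end{proposition}
\begin{proof}
The first statement is the optimality condition for minimizing $\max_{w\in S}\|w-\cdot\|^2$. The second follows by expanding the squares.
\end{proof}

\begin{proposition}\label{pr:moreau}
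Let $\lambda>0$ and let $\Psi:\R^n\to\R$ be such that $\Psi-\frac12\|\cdot\|^2$ is convex. The minimum
$$
e(x)=\min_w\left\{\Psi(w)+\tfrac\lambda2\|x-w\|^2\right\}
$$
is attained at a unique point $\prox_\Psi(x)$. The map $\prox_\Psi$ is nonexpansive, $e$ is $C^1$, and both $\frac\lambda2\|\cdot\|^2-e$ and $e-\frac{\lambda}{2(1+\lambda)}\|\cdot\|^2$ are convex.
\end{proposition}
\begin{proof}
For $\prox_\Psi$ and the smoothness of $e$, see Chapter 12 of \cite{BC}. Of the last two functions, the first is a supremum of affine functions and the second is a partial minimum of a jointly convex function.
\end{proof}

\begin{proposition}\label{pr:coco}
If $h$ is convex with $\ell$-Lipschitz gradient on $B(0,3\delta)$, then
$$
h(y)\geq h(x)+\langle\nabla h(x),y-x\rangle+\|\nabla h(y)-\nabla h(x)\|^2/(2\ell),\qquad x,y\in B(0,\delta).
$$
\end{proposition}
\begin{proof}
The point $y-(\nabla h(y)-\nabla h(x))/\ell$ lies in $B(0,3\delta)$. Compare there the affine minorant of $h$ based at $x$ with the quadratic majorant based at $y$.
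\end{proof}

\section{Optimal rate of local convergence}\label{sec:main}
We first bound the optimal factor from above, using only the contraction property of $G_F$. Then we construct, for an arbitrary method, a problem on which it is almost as slow as the Gauss-Newton method. The result is the following.

\begin{theorem}\label{th:main}
Let $c,\beta,R>0$ and let $f:[0,R)\to\R$ be continuously differentiable, with
\begin{itemize}
\item[{\bf h1)}] $f(0)=0$ and $f'(0)=-1$;
\item[{\bf h2)}] $f'$ convex and strictly increasing;
\item[{\bf h3)}] $\theta:=c\beta^2D^+f'(0)\in(0,1)$.
\end{itemize}
Let $\mathcal M_n$ be the class of pairs $(F,x_*)$ such that $F:\Omega\to\R^m$ is continuously differentiable for some $m\geq n$ and some open set $\Omega$ with $B(x_*,R)\subseteq\Omega\subseteq\R^n$, the point $x_*$ solves \eqref{eq:p}, $F'(x_*)$ has full rank, $\|F(x_*)\|\leq c$, $\|F'(x_*)^\dagger\|\leq\beta$, and
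\begin{equation}\label{eq:maj}
\|F'(x)-F'(x_*+\tau(x-x_*))\|\leq f'(\|x-x_*\|)-f'(\tau\|x-x_*\|)
\end{equation}
for all $\tau\in[0,1]$ and $x\in B(x_*,R)$.

Then the Gauss-Newton method guarantees the factor $\theta$ on $\mathcal M_n$, and no smaller factor. There is $C>0$, depending only on $\theta$, such that
\begin{equation}\label{eq:main}
C^{-1}n^{-5}\,\theta^{2n}\;\leq\;\theta-q(\mathcal M_n)\;\leq\;C\,n\,\theta^{n/12},\qquad n=1,2,\ldots.
\end{equation}
Moreover, if $\rho_n:=\theta-Cn\theta^{n/12}>0$, then every method has the following two properties.
\begin{itemize}
\item[{\bf i)}] For every $x_0\in\R^n$ there is $(F,x_*)\in\mathcal M_n$, with $x_*\neq x_0$ as close to $x_0$ as desired, such that
$$
\|x_k-x_*\|\geq C^{-1}\rho_n^k\,\|x_0-x_*\|,\qquad k=0,1,\ldots.
$$
\item[{\bf ii)}] There is a single $(F,x_*)\in\mathcal M_n$ such that $\limsup_k\|x_k-x_*\|^{1/k}\geq\rho_n$ for every $x_0\in\mathbb Q^n$.
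\end{itemize}
In both cases $F$ maps $\R^n$ to $\R^{n+1}$ and is $C^\infty$ on $\R^n\setminus\{x_*\}$, and $x_*$ is the only solution of \eqref{eq:p}.
\end{theorem}

\begin{remark}
The hypotheses are those of the main theorem of \cite{FGO}, except that their requirement $\sqrt2\,\theta<1$ is weakened to $\theta<1$. We omit $\theta=0$, where the Gauss-Newton method is already superlinear. Since the functions in {\bf i} and {\bf ii} are smooth away from $x_*$, the lower bound applies to Newton's method and to tensor methods of any order.
\end{remark}

\begin{remark}
Inequality \eqref{eq:main} shows that $\log(\theta-q(\mathcal M_n))$ is of exact order $-n$. We do not determine the constant in this exponent, and we do not treat randomized methods.
\end{remark}

For the rest of the paper the hypotheses of Theorem~\ref{th:main} are in force, and $K:=D^+f'(0)$.

\subsection{The majorant function and the upper bounds}\label{sec:upper}
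The first lemma is the classical estimate of the Gauss-Newton step (compare Section 10.2 of \cite{DS}), written in terms of $f$.

\begin{lemma}\label{l:gn}
For each $\vartheta>\theta$ there is $\delta\in(0,R)$ such that, for all $(F,x_*)\in\mathcal M_n$ and $x\in B[x_*,\delta]$, the point $G_F(x)$ is well defined and $\|G_F(x)-x_*\|\leq\vartheta\|x-x_*\|$.
\end{lemma}
\begin{proof}
Put $t=\|x-x_*\|$, $J=F'(x)$ and $E=J(x-x_*)-F(x)+F(x_*)$. By \eqref{eq:maj} we have $\|J-F'(x_*)\|\leq f'(t)+1$ and, integrating in $\tau$, $\|E\|\leq tf'(t)-f(t)$. So for small $t$ the matrix $J$ has full rank and $\|J^\dagger\|\leq\beta/[1-\beta(f'(t)+1)]$. Since $F'(x_*)^TF(x_*)=0$, we also have $\|J^TF(x_*)\|\leq c(f'(t)+1)$. The identity
\begin{equation}\label{eq:step}
J^\dagger F(x)=x-x_*-J^\dagger E+(J^TJ)^{-1}J^TF(x_*)
\end{equation}
now gives
$$
\|G_F(x)-x_*\|\leq\frac{\beta[tf'(t)-f(t)]}{1-\beta(f'(t)+1)}+\frac{c\beta^2[f'(t)+1]}{[1-\beta(f'(t)+1)]^2}=(\theta+o(1))\,t,\qquad t\to0.\qedhere
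$$
\end{proof}

The next lemma shows that the Gauss-Newton method is never exactly optimal. The method used for this purpose encloses the solution in balls, as does geometric descent \cite{BLS}. It is of theoretical interest only.

\begin{lemma}\label{l:strict}
There holds $\displaystyle q(\mathcal M_n)\leq\theta-\frac{(1-\theta^2)^2\,\theta^{2n+1}}{50(n+1)^3(n+2)^2}$.
\end{lemma}
\begin{proof}
Take $\vartheta\in(\theta,1)$ and $\delta$ as in Lemma~\ref{l:gn}. Given $x_0\in B(x_*,\delta)$, put $S_0=B[x_0,\delta]$, $r_0=\delta$ and
$$
S_{k+1}=\{w\in S_k:\ \|G_F(x_k)-w\|\leq\vartheta\|x_k-w\|\},
$$
and let $B[x_{k+1},r_{k+1}]$ be the smallest ball containing $S_{k+1}$. By induction, using Lemma~\ref{l:gn} and Proposition~\ref{pr:ball}, we have $x_*\in S_k$ and
\begin{equation}\label{eq:rad}
r_{k+1}^2+\|G_F(x_k)-x_{k+1}\|^2\leq\vartheta^2r_k^2.
\end{equation}
Let $N=n+1$ and $\varepsilon=(1-\vartheta^2)\vartheta^n/[5N(N+1)]$. We claim that $r_{k+N}^2\leq(1-\varepsilon^2)\vartheta^{2N}r_k^2$ for all $k$.

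Suppose not. Shifting the index and rescaling, assume $k=0$ and $r_0=1$. Then \eqref{eq:rad} gives $(1-\varepsilon^2)\vartheta^{2l}\leq r_l^2\leq\vartheta^{2l}$ for $l\leq N$, and $\|G_F(x_i)-x_{i+1}\|\leq\varepsilon\vartheta^{i+1}$ for $i<N$. Hence
$$
\vartheta^{-i-1}\|w-x_{i+1}\|\leq\vartheta^{-i}\|w-x_i\|+\varepsilon,\qquad w\in S_l,\quad i<l\leq N.
$$
If also $\|w-x_l\|=r_l$, it follows that $1-(N+1)\varepsilon\leq\vartheta^{-j}\|w-x_j\|\leq1$ for $j\leq l$. Averaging the squares as in Proposition~\ref{pr:ball}, we obtain
$$
\left|\,\|x_l-x_j\|^2-(\vartheta^{2j}-\vartheta^{2l})\right|\leq2(N+1)\varepsilon\vartheta^{2j},\qquad 0\leq j\leq l\leq N.
$$
Put $v_i=\vartheta^{-i}(x_{i+1}-x_i)$ for $0\leq i\leq n$. For $i<j$,
$$
2\vartheta^{i+j}\langle v_i,v_j\rangle=\|x_{j+1}-x_i\|^2+\|x_j-x_{i+1}\|^2-\|x_j-x_i\|^2-\|x_{j+1}-x_{i+1}\|^2,
$$
and the main terms on the right cancel. So each entry of the Gram matrix of $v_0,\ldots,v_n$ differs from that of $(1-\vartheta^2)I$ by at most $4(N+1)\varepsilon\vartheta^{-n}<(1-\vartheta^2)/N$. This matrix is therefore nonsingular, which is impossible for $n+1$ vectors in $\R^n$. The claim is proved.

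As $\|x_k-x_*\|\leq r_k$, the method guarantees the factor $\vartheta(1-\varepsilon^2)^{1/(2N)}\leq\vartheta(1-\varepsilon^2/(2N))$. It remains to let $\vartheta\downarrow\theta$.
\end{proof}

\subsection{Relationship of scalar functions with the least squares problem}\label{sec:rel}
Let $\rho,\vartheta\in(0,1)$. A \emph{$(\rho,\vartheta)$-family} assigns to every sequence $(x_k)_{k\geq0}$ in $\R^n$ a $C^1$ function $\varphi:\R^n\to\R$ and a point $z$, with $\varphi(z)=0$ and $\nabla\varphi(z)=0$, in such a way that
\begin{itemize}
\item[{\bf a1)}] the germ of $\varphi$ at $x_k$ depends only on $x_0,\ldots,x_k$;
\item[{\bf a2)}] the map $x\mapsto\nabla\varphi(x)-x$ is $\vartheta$-Lipschitz on each ray issuing from $z$;
\item[{\bf a3)}] $\|x_k-z\|\geq\kappa_1\rho^k$ for all $k$ and $\|z\|\leq\kappa_2$, where $\kappa_1,\kappa_2>0$ do not depend on the sequence.
\end{itemize}
The family is called \emph{Lipschitz} if the map in {\bf a2} is $\vartheta$-Lipschitz on all of $\R^n$. We now turn $\varphi$ into a residual map that reveals nothing more than $\varphi$ does.

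\begin{lemma}\label{l:embed}
Suppose that a $(\rho,\vartheta)$-family exists with $\vartheta<\theta$. For every method and every $x_0$ there is $(F,x_*)\in\mathcal M_n$, with $x_*\neq x_0$ as close to $x_0$ as desired, such that
$$
\|x_k-x_*\|\geq(\kappa_1/\kappa_2)\,\rho^k\|x_0-x_*\|,\qquad k=0,1,\ldots.
$$
Here $F:\R^n\to\R^{n+1}$, and $x_*$ is the only solution of \eqref{eq:p}. If each $\varphi$ is $C^\infty$ away from $z$, then $F$ is $C^\infty$ away from $x_*$. If the family is Lipschitz, then $F'$ is $K$-Lipschitz.
\end{lemma}
\begin{proof}
After a translation, $x_0=0$. Let $\delta>0$ be small and $t=\delta/\kappa_2$. We apply the family to the sequence $(x_k/t)$ and replace $\varphi$ by $t^2\varphi(\cdot/t)$. This preserves {\bf a1} and {\bf a2}, and gives $\|z\|\leq\delta$ and $\|x_k-z\|\geq(\kappa_1/\kappa_2)\delta\rho^k$.

Put $b=c\beta$, $\psi=\varphi-\frac12\|\cdot\|^2$ and $\omega(u)=\sqrt{b^2+2u}-b-u/b\leq0$. Since $\psi(z)=-\|z\|^2/2$ and $\nabla\psi(z)=-z$, property {\bf a2} gives $\|\nabla\psi\|\leq5\delta$ and $|\psi|\leq21\delta^2$ on $B[0,3\delta]$. So, if $42\delta^2<b^2$, we may define
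$$
H(x)=b+\frac{\psi(x)}{b}+\zeta\Big(\frac{\|x\|}{3\delta}\Big)\,\omega(\psi(x)),\qquad F(x)=\frac1\beta\,\big(x,H(x)\big),
$$
where the last term of $H$ is zero outside $B[0,3\delta]$.

Consider a segment on which $\nabla\psi$ is $\vartheta$-Lipschitz. On $B[0,3\delta]$ we have $\omega(\psi)=O(\delta^4)$, $\omega'(\psi)=O(\delta^2)$ and $\omega''(\psi)=O(1)$, while the first two derivatives of the cutoff are $O(\delta^{-1})$ and $O(\delta^{-2})$. By the product rule, the gradient of the last term of $H$ is $O(\delta^2)$-Lipschitz on the segment, with a constant depending only on $b$. We can therefore fix $\delta$, independently of the sequence, so that $\nabla H$ is $(\theta/b)$-Lipschitz on every such segment. Then $F'$ is Lipschitz there with constant $\theta/(\beta b)=K$. Convexity of $f'$ gives $K(1-\tau)u\leq f'(u)-f'(\tau u)$, so \eqref{eq:maj} holds with $x_*=z$.

On $B[0,3\delta]$ we have $H\geq\sqrt{b^2+2\psi}$, and elsewhere $H=b+\psi/b$. In both cases $H^2\geq b^2+2\psi$, with equality at $z$. Using {\bf a2},
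$$
\beta^2\|F(x)\|^2\geq b^2+2\varphi(x)\geq b^2+(1-\vartheta)\|x-z\|^2.
$$
Thus $z$ is the only solution and $\|F(z)\|=c$. Also $F'(z)^TF'(z)\succeq\beta^{-2}I$, so $(F,z)\in\mathcal M_n$.

Finally, by {\bf a1} the germ of $F$ at $x_k$ is determined by $x_0,\ldots,x_k$. Hence we may define the sequence recursively, taking for $x_{k+1}$ the response of the method to these germs. This sequence is the run of the method on the corresponding $F$.
\end{proof}

The neighborhood in the definition of $q(\mathcal P)$ may depend on $F$. So we need a single $F$ that is hard from starting points arbitrarily close to $x_*$.

\begin{lemma}\label{l:diag}
Under the hypothesis of Lemma~\ref{l:embed}, for every method there is a pair $(F,x_*)$ of the kind constructed there such that $\limsup_k\|x_k-x_*\|^{1/k}\geq\rho$ for every $x_0\in\mathbb Q^n$.
\end{lemma}
\begin{proof}
List $\mathbb Q^n$ as $p_1,p_2,\ldots$, with each point occurring infinitely often. Define an auxiliary method which, in its $i$-th phase, runs the given method afresh from $p_i$ for $i!$ steps. Apply Lemma~\ref{l:embed} to it. Phase $i$ ends after $(1+o(1))\,i!$ evaluations in total. So the iterate of index $i!$ in the run from $p_i$ has error at least $\rho^{(1+o(1))\,i!}$.
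\end{proof}

\begin{remark}
The same bound holds for estimates of $x_*$ that a method reports without evaluating $F$ there. It suffices to end each phase with one evaluation at the current estimate.
\end{remark}

\subsection{The worst-case functions}\label{sec:worst}
In this section we construct a $(\rho,\vartheta)$-family with $\vartheta-\rho$ exponentially small. Let $\rho\in[\theta/2,\theta]$ and
$$
M=\lfloor(n-2)/4\rfloor,\qquad\eta=\rho^{M/3},\qquad\alpha=\sqrt{1-\rho^2}.
$$
All constants in $O(\cdot)$ depend only on $\theta$. We assume $n\geq n_0(\theta)$, so that $n\eta$ is as small as needed.

Given a sequence $(x_k)$, put $z_0=0$. Choose, by a fixed rule, a unit vector $u_k$ orthogonal to
$$
u_i\quad(k-2M\leq i<k)\qquad\text{and}\qquad x_i-z_i\quad(k-2M\leq i\leq k),
$$
negative indices being ignored. This is possible because $4M+1<n$. Define
$$
z_{k+1}=z_k+\alpha\rho^ku_k,\qquad z=\lim_{k\to\infty}z_k.
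$$
Then $u_k$ and $z_{k+1}$ depend only on $x_0,\ldots,x_k$. We have $\|z-z_k\|\leq\rho^k/(1-\rho)$ and
\begin{equation}\label{eq:dist}
\|x_k-z\|\geq\langle u_k,z-x_k\rangle=\langle u_k,z-z_k\rangle\geq\alpha\rho^k\Big(1-\frac{\rho^{2M+1}}{1-\rho}\Big)\geq\frac\alpha2\,\rho^k.
\end{equation}

We first build, for each window of $2M$ consecutive indices, a function that is homogeneous about the provisional solution
$$
y_j=z_{(j+2)M}+\rho^{(j+2)M}u_{(j+2)M},\qquad j=0,1,\ldots.
$$
Homogeneity is useful because it turns a bound on the gradient into a Lipschitz bound along rays.

\begin{lemma}\label{l:window}
For each $j\geq0$ there is $\Phi_j:\R^n\to\R$, positively homogeneous of degree two about $y_j$, and positive and $C^\infty$ away from $y_j$, with the following properties.
\begin{itemize}
\item[{\bf i)}] For $k\geq jM$, the germ of $\Phi_j$ at $x_k$ depends only on $x_0,\ldots,x_k$.
\item[{\bf ii)}] For $\xi=x-y_j\neq0$,
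$$
\Phi_j(x)=\big(1+O(n\eta)\big)\frac{\alpha^2}{2}\|\xi\|^2,\qquad\|\nabla\Phi_j(x)\|\leq\big(\alpha+O(n\eta)\big)\|\xi\|,\qquad\|\nabla^2\Phi_j(x)\|=O(n/\eta).
$$
\end{itemize}
\end{lemma}
\begin{proof}
Put $k_0=jM$ and $k_1=(j+2)M$. For $k_0\leq l<k_1$, let $P_l$ be the orthogonal projection onto
$$
V_l=\operatorname{span}\big(\{u_i:k_0\leq i<l\}\cup\{x_i-z_i:k_0\leq i\leq l\}\big).
$$
Since $k_1-k_0=2M$, the vectors $u_l,\ldots,u_{k_1}$ are orthonormal and orthogonal to $V_l$. Define
$$
A_l=\alpha^2P_l+u_lu_l^T\quad(k_0\leq l<k_1),\qquad A_{k_1}=\alpha^2I,\qquad Q_l(x)=\tfrac12\langle A_l\xi,\xi\rangle.
$$
These quadratics have three properties. First, $0\preceq A_l\preceq I$, so $\|\nabla Q_l\|^2\leq2Q_l$. Second, $A_l(y_j-z_{l+1})=0$ for $l<k_1$, so the function $Q_l$ depends only on $x_0,\ldots,x_l$. Third, let $k_0\leq k\leq l<k_1$. Then $x_k-z_l\in V_l$, while $y_j-z_l$ is orthogonal to $V_l$, has norm $\rho^l$, and has component $\alpha\rho^l$ along $u_l$. Therefore
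\begin{equation}\label{eq:tie}
2Q_l(x_k)=\alpha^2\|x_k-z_l\|^2+\alpha^2\rho^{2l}=\alpha^2\|x_k-y_j\|^2=2Q_{k_1}(x_k)>0.
\end{equation}

On $\R^n\setminus\{y_j\}$ define, by descending recursion,
\begin{equation}\label{eq:rec}
\Lambda_{k_1}=\log Q_{k_1},\qquad\Lambda_l=\Lambda_{l+1}+\eta\,\chi\Big(\frac{\log Q_l-\Lambda_{l+1}}{\eta}\Big),\qquad\Phi_j=\exp\Lambda_{k_0},
\end{equation}
where $\chi(-\infty)=\chi(-1)$, and put $\Phi_j(y_j)=0$. Near a zero of $Q_l$ the $\chi$-term is constant, so each $\Lambda_l$ is $C^\infty$. Multiplying $\xi$ by $t>0$ adds $2\log t$ to each $\Lambda_l$, so $\Phi_j$ is homogeneous.

The whole function $\Phi_j$ depends only on $x_0,\ldots,x_{k_1}$, which proves {\bf i} for $k\geq k_1$. Let $k_0\leq k<k_1$. By \eqref{eq:tie} and descending induction, the argument of $\chi$ in \eqref{eq:rec} vanishes at $x_k$ for every $l\geq k$. As $\chi(t)=t$ near $0$, we get $\Lambda_k=\log Q_k$ near $x_k$. Thus the germ of $\Phi_j$ at $x_k$ is determined by $Q_{k_0},\ldots,Q_k$, and {\bf i} follows.

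Each step of \eqref{eq:rec} changes $\Lambda$ by at most $\eta$. Hence $\Lambda_l=\log Q_{k_1}+O(n\eta)$ for all $l$, which gives the first estimate in {\bf ii}. Call $l$ \emph{active} at $x$ if $l=k_1$ or if the argument of $\chi$ lies in $[-1,1]$. For active $l$ we have $Q_l=(1+O(n\eta))Q_{k_1}$, and so
\begin{equation}\label{eq:act}
\|\nabla\log Q_l\|\leq\sqrt{2/Q_l}=\frac{2+O(n\eta)}{\alpha\|\xi\|},\qquad\|\nabla^2\log Q_l\|=O(\|\xi\|^{-2}).
\end{equation}
If $l$ is inactive, $\Lambda_l$ and $\Lambda_{l+1}$ have the same derivatives at $x$. If $l<k_1$ is active, then with $g=\nabla\log Q_l-\nabla\Lambda_{l+1}$,
\begin{align*}
\nabla\Lambda_l&=(1-\chi')\nabla\Lambda_{l+1}+\chi'\,\nabla\log Q_l,\\
\nabla^2\Lambda_l&=(1-\chi')\nabla^2\Lambda_{l+1}+\chi'\,\nabla^2\log Q_l+\eta^{-1}\chi''\,gg^T.
\end{align*}
Since $0\leq\chi'\leq1$, every $\nabla\Lambda_l$ obeys the first bound in \eqref{eq:act}. Each step adds at most $O(\eta^{-1}\|\xi\|^{-2})$ to the bound on the Hessian, so $\|\nabla^2\Lambda_{k_0}\|=O(n\eta^{-1}\|\xi\|^{-2})$. The other two estimates in {\bf ii} follow from $\Phi_j=\exp\Lambda_{k_0}$.
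\end{proof}

We now glue these functions along shells around $z$. On a common shell their values almost agree, although their gradients do not. This is what makes the gluing cheap.

\begin{lemma}\label{l:glue}
There is $C_0=C_0(\theta)>0$ such that, for all sufficiently large $n$ and all $\rho\in[\theta/2,\theta]$, a $(\rho,\rho+C_0n\eta)$-family exists. It has $\kappa_1=\alpha/2$ and $\kappa_2=1/(1-\rho)$, and each $\varphi$ is $C^\infty$ away from $z$.
\end{lemma}
\begin{proof}
For $t>0$ put
$$
\Gamma(t)=\eta\,\chi(t/\eta)\,\zeta(t),\qquad\sigma(t)=\Gamma(t)/t,
$$
and let $\sigma(0)=1$. Then $0\leq\sigma\leq1$, with $\sigma=1$ on $[0,\eta/2]$ and $\sigma=0$ on $[1,\infty)$. Direct differentiation gives
\begin{equation}\label{eq:gamma}
-O(\eta)\leq\Gamma'(t)\leq1,\qquad t\,\Gamma''(t)=O(1).
\end{equation}
Consequently $t\sigma'=\Gamma'-\sigma$ and $t(t\sigma')'=t\Gamma''-t\sigma'$ are $O(1)$. Define
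\begin{equation}\label{eq:phi}
r_j=\rho^{(j+1)M},\qquad T_j=\frac{7\sqrt{\Phi_j}}{\alpha^2r_j},\qquad\varphi=\Phi_0+\sum_{j\geq0}\sigma(T_j)\,(\Phi_{j+1}-\Phi_j)
\end{equation}
on $\R^n\setminus\{z\}$, and put $\varphi(z)=0$. From now on $\xi=x-z$.

We have $r_{j+1}=\eta^3r_j$ and $\|y_j-z\|=O(\eta^3r_j)$. Lemma~\ref{l:window} gives $\frac\alpha2\|x-y_j\|\leq\sqrt{\Phi_j(x)}\leq\alpha\|x-y_j\|$. Hence, with $t_j=\alpha\eta r_j/15$,
\begin{equation}\label{eq:zones}
\sigma(T_j(x))=0\ \text{ if }\|\xi\|\geq\alpha r_j/2,\qquad\sigma(T_j(x))=1\ \text{ if }\|\xi\|\leq t_j.
\end{equation}
In particular the sum in \eqref{eq:phi} is locally finite.

Property {\bf a3} follows from \eqref{eq:dist}. To prove {\bf a1}, let $iM\leq k<(i+1)M$. Then $\|x_k-z\|>\alpha r_i/2$, so all terms of \eqref{eq:phi} with $j\geq i$ vanish near $x_k$. The remaining terms involve only $\Phi_0,\ldots,\Phi_i$, and item {\bf i} of Lemma~\ref{l:window} applies to each of them.

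It remains to prove {\bf a2}. The open shells $U_j=\{x:t_j/2<\|\xi\|<t_{j-1}\}$, with $t_{-1}=\infty$, cover $\R^n\setminus\{z\}$. Since $t_j/2\geq\alpha r_{j+1}/2$, \eqref{eq:zones} shows that on $U_j$
$$
\varphi=\Phi_j+\sigma(T)\Delta,\qquad\text{where}\quad T=T_j,\quad\Delta=\Phi_{j+1}-\Phi_j.
$$
For $i\in\{j,j+1\}$ and $x\in U_j$ we have $\|y_i-z\|=O(\eta^2\|\xi\|)$. So $\varphi$ is $C^\infty$ on $U_j$, and the estimates of Lemma~\ref{l:window} hold there for $\Phi_i$ with the present $\xi$. In particular,
\begin{equation}\label{eq:delta}
\Delta=O(n\eta\|\xi\|^2),\qquad\|\nabla T\|/T=O(\|\xi\|^{-1}).
\end{equation}
It follows that $\varphi=O(\|\xi\|^2)$ and $\nabla\varphi=O(\|\xi\|)$, uniformly in $j$. Thus $\varphi$ is $C^1$ on $\R^n$ and $\nabla\varphi(z)=0$.

By Euler's identity, $\langle\xi,\nabla\Phi_i\rangle=2\Phi_i+e_i$, where $e_i=\langle y_i-z,\nabla\Phi_i\rangle$ satisfies
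$$
e_i=O(\eta^2\|\xi\|^2),\qquad\nabla e_i=\nabla^2\Phi_i\,(y_i-z)=O(n\eta\|\xi\|).
$$
Also $\langle\xi,\nabla T\rangle=T\,(1+e_j/(2\Phi_j))$. Using $\sigma+t\sigma'=\Gamma'$, we find
\begin{equation}\label{eq:euler}
\langle\xi,\nabla\varphi\rangle-\varphi=\Phi_j+\Gamma'(T)\Delta+E,
\end{equation}
where
$$
E=(1-\sigma(T))\,e_j+\sigma(T)\,e_{j+1}+T\sigma'(T)\frac{\Delta}{2\Phi_j}\,e_j.
$$
The coefficients of $e_j$ and $e_{j+1}$ in $E$ are $O(1)$ and have gradients $O(\|\xi\|^{-1})$. Hence $\nabla E=O(n\eta\|\xi\|)$. The gradient of the left side of \eqref{eq:euler} is $v:=\nabla^2\varphi(x)\,\xi$. By \eqref{eq:gamma} and \eqref{eq:delta},
$$
v=(1-\Gamma'(T))\nabla\Phi_j+\Gamma'(T)\nabla\Phi_{j+1}+O(n\eta\|\xi\|).
$$
By \eqref{eq:gamma} again, $v$ is within $O(n\eta\|\xi\|)$ of a convex combination of $\nabla\Phi_j$ and $\nabla\Phi_{j+1}$. Therefore
\begin{equation}\label{eq:cap}
\langle v,\xi\rangle\geq\big(\alpha^2-O(n\eta)\big)\|\xi\|^2,\qquad\|v\|\leq\big(\alpha+O(n\eta)\big)\|\xi\|.
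\end{equation}
This gives $\|v-\xi\|^2\leq(1-\alpha^2+O(n\eta))\|\xi\|^2$, that is,
$$
\|(\nabla^2\varphi(x)-I)\,\xi\|\leq(\rho+C_0n\eta)\|\xi\|.
$$
Integration along the rays issuing from $z$ yields {\bf a2}.
\end{proof}

\subsection{Proof of {\bf Theorem \ref{th:main}}}\label{sec:proof}
\begin{proof}
By Lemma~\ref{l:gn}, the Gauss-Newton method converges locally and guarantees the factor $\theta$. The map
\begin{equation}\label{eq:ex}
F(x)=\big(x/\beta,\;c+K\|x\|^2/2\big),\qquad x_*=0,
\end{equation}
has a $K$-Lipschitz derivative and belongs to $\mathcal M_n$. For this map,
$$
G_F(x)=\frac{\beta^2K^2\|x\|^2/2-\theta}{1+\beta^2K^2\|x\|^2}\,x,
$$
so the method guarantees no smaller factor. The first inequality in \eqref{eq:main} follows from Lemma~\ref{l:strict}.

For large $n$ take $\rho=\theta-2C_0n\theta^{M/3}\in[\theta/2,\theta]$. Then $\rho+C_0n\eta<\theta$, so Lemmas~\ref{l:embed} and \ref{l:diag} apply to the family of Lemma~\ref{l:glue}. Since $M\geq(n-5)/4$, we can choose $C=C(\theta)$ so that $\rho\geq\rho_n$ and $\kappa_1/\kappa_2\geq C^{-1}$. We enlarge $C$ so that $\rho_n\leq0$ for the finitely many remaining $n$. This proves {\bf i} and {\bf ii}. As $\mathbb Q^n$ is dense, {\bf ii} gives $q(\mathcal M_n)\geq\rho_n$, which is the second inequality in \eqref{eq:main}.
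\end{proof}

\begin{remark}
The construction also removes the restriction $k<n$ from the lower bound of \cite{GGIM}, at an exponentially small cost in the factor. The class considered there is defined by $\langle\nabla\varphi,\xi\rangle\geq\mu\|\xi\|^2$ and $\|\nabla\varphi\|\leq L\|\xi\|$. For $0<\mu<L$, gradient descent attains the factor $\theta=\sqrt{1-\mu^2/L^2}$ on it. Integrating along rays shows that \eqref{eq:cap} holds with $\nabla\varphi$ in place of $v$. The ratio of the two constants in \eqref{eq:cap} is $\alpha-O(n\eta)$, and this is at least $\mu/L$ for some $\rho=\theta-O(n\theta^{n/12})$. A fixed multiple of $\varphi$ then lies in the class, and \eqref{eq:dist} holds for all $k$.
\end{remark}

\section{Special cases}\label{sec:special}
We now consider the two subclasses treated in \cite{FGO}. Both contain the map \eqref{eq:ex}, so the Gauss-Newton method has the same worst-case factor $\theta$ on each. Their optimal factors, however, are different.

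\subsection{Optimal rate for Lipschitz condition}
Let $\mathcal L_n\subset\mathcal M_n$ consist of the pairs for which $F'$ is $K$-Lipschitz on $B(x_*,R)$. The method below is the triple momentum method of Van Scoy, Freeman and Lynch \cite{VFL}, with the Gauss-Newton step in place of the gradient. Its form and its Lyapunov function are taken from \cite{AST}. The lower bound adapts the chain of \cite{DT} so that directions can be reused. It smooths a maximum with strict margins, as in \cite{GN}.

\begin{theorem}\label{th:lip}
Let $q_*=1-\sqrt{(1-\theta)/(1+\theta)}$, so that $q_*<\theta$. With $v_0=x_0$ and $d_k=F'(x_k)^\dagger F(x_k)$, the method
\begin{equation}\label{eq:tm}
x_{k+1}=\frac{q_*}{2-q_*}\Big(x_k-\frac{d_k}{1+\theta}\Big)+\frac{2-2q_*}{2-q_*}\,v_k,\qquad v_{k+1}=q_*v_k+(1-q_*)\Big(x_{k+1}-\frac{d_{k+1}}{1-\theta}\Big)
\end{equation}
guarantees the factor $q_*$ on $\mathcal L_n$. Moreover, for every $n\geq1$ we have $q(\mathcal L_n)>0$ and
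$$
q_*^2-8\,\frac{1+\theta}{1-\theta}\;q_*^{\lceil n/2\rceil}\;\leq\;q(\mathcal L_n)^2\;\leq\;q_*^2.
$$
\end{theorem}

The proof rests on two lemmas.

\begin{lemma}\label{l:tm}
The method \eqref{eq:tm} guarantees the factor $q_*$ on $\mathcal L_n$.
\end{lemma}
\begin{proof}
Let $x_*=0$, $S=F'(0)^TF'(0)$, $\mu=1-\theta$, $L=1+\theta$, $s=\sqrt{\mu/L}$ and $q=q_*=1-s$. In this proof, norms and gradients refer to the inner product $\langle x,y\rangle=x^TSy$. By \eqref{eq:step},
$$
F'(x)^\dagger F(x)=g(x)+O(\|x\|^2),\qquad g(x):=x+S^{-1}F'(x)^TF(0).
$$
The map $g(x)-x$ is the gradient of $F(0)^TF(x)$ and vanishes at $0$. It is $\theta$-Lipschitz near $0$, because $S\succeq\beta^{-2}I$. Hence $g(x)-\mu x=\nabla h(x)$ near $0$, where $h$ is convex, $h(0)=0$, and $\nabla h$ is $(L-\mu)$-Lipschitz. Put
$$
a(x)=x-\frac{g(x)}L,\qquad b(x)=x-\frac{g(x)}\mu,\qquad E(x)=\frac{L-\mu}{\mu L}\Big(h(x)-\frac{\|\nabla h(x)\|^2}{2(L-\mu)}\Big).
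$$
For $x,y$ near $0$, Proposition~\ref{pr:coco} rearranges to
\begin{equation}\label{eq:interp}
E(x)-E(y)\leq\langle b(x),a(y)-a(x)\rangle.
\end{equation}
Taking $x=0$ shows that $E\geq0$.

Consider first a step of \eqref{eq:tm} with $g$ in place of the Gauss-Newton step:
$$
x'=(q\,a(x)+2sv)/(1+s),\qquad v'=qv+s\,b(x').
$$
From $a(x')-s^2b(x')=(1-s^2)x'$ we get $q^2a(x)-a(x')=-s^2b(x')-2qsv$. Adding \eqref{eq:interp} for the pairs $(x',x)$ and $(x',0)$, with weights $q^2$ and $1-q^2$, gives
$$
E(x')-q^2E(x)\leq\langle b(x'),q^2a(x)-a(x')\rangle=q^2\|v\|^2-\|v'\|^2.
$$
Also $\|a(x)\|\leq(1-s^2)\|x\|$. So $\|x'\|\leq q^2\|x\|+2s\|v\|$ and, since $q+s=1$, $\|x'\|^2\leq q^2\|x\|^2+4\|v\|^2$. For $\varepsilon>0$, the function $W=E(x)+\|v\|^2+\varepsilon\|x\|^2$ therefore satisfies $W(x',v')\leq(q^2+4\varepsilon)W(x,v)$.

Now $W$ is comparable to $\|x\|^2+\|v\|^2$ and is $O(t)$-Lipschitz on the ball of radius $t$. The true step differs from $(x',v')$ by $O(\|x\|^2+\|v\|^2)$. Thus
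$$
W_{k+1}\leq\big(q^2+4\varepsilon+O(W_k^{1/2})\big)W_k,
$$
with a constant depending on $F$ and $\varepsilon$. One small value of $\varepsilon$ gives local convergence. Letting $\varepsilon\downarrow0$ then gives the factor $q$.
\end{proof}

\begin{lemma}\label{l:lipfam}
Let $\vartheta\in(0,1)$, $s=\sqrt{(1-\vartheta)/(1+\vartheta)}$ and $q=1-s$. If $\rho>0$ and
\begin{equation}\label{eq:cond}
\rho^2+8s^{-2}\rho^{\lceil n/2\rceil}<q^2,
\end{equation}
then a Lipschitz $(\rho,\vartheta)$-family exists.
\end{lemma}
\begin{proof}
We use Proposition~\ref{pr:moreau} with $\lambda=s^{-2}-1$. Put
$$
M=\lceil n/2\rceil-1,\qquad\varepsilon=\rho^{M+1},\qquad B=\frac1s-\frac1{2(1-\rho^2)}-\frac{4\varepsilon}{s^3}.
$$
Given $(x_k)$, we define recursively unit vectors $u_k$, points $z_0=0$ and $z_{k+1}=z_k+\rho^ku_k$, and functions
$$
\Psi_k^0(w)=\tfrac12\|w-z_k\|^2+\frac{2\varepsilon}{s^2}\rho^k\|w-z_k\|+B\rho^{2k},\qquad\Psi_k(w)=\Psi_k^0(w)-\frac{\rho^k}{s}\langle u_k,w-z_k\rangle.
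$$
Let $p_k$ be the proximal point of $x_k$ for $\max\{\Psi_0,\ldots,\Psi_{k-1},\Psi_k^0\}$, and $w_k$ that for $\max\{\Psi_0,\ldots,\Psi_k\}$. Note that $p_k$ does not involve $u_k$. We choose $u_k$, by a fixed rule, orthogonal to $u_i$ and $w_i-z_i$ for $k-M\leq i<k$, and with $\langle u_k,p_k-z_k\rangle\leq0$. This is possible because $2M<n$. Finally, let
$$
z=\lim z_k,\qquad\Psi=\sup_k\Psi_k,\qquad\varphi(x)=\frac{1+\vartheta}{\lambda}\min_w\left\{\Psi(w)+\tfrac\lambda2\|x-w\|^2\right\}.
$$
Since $\Psi_k\to\frac12\|\cdot-z\|^2$, the function $\Psi$ is finite and $\Psi\geq\frac12\|\cdot-z\|^2$. By Proposition~\ref{pr:moreau}, both $\varphi-\frac{1-\vartheta}2\|\cdot\|^2$ and $\frac{1+\vartheta}2\|\cdot\|^2-\varphi$ are convex. Hence $\nabla\varphi(x)-x$ is $\vartheta$-Lipschitz on $\R^n$.

Fix $k$, and put $w=\rho^{-k}(w_k-z_k)$ and $t=\langle u_k,w\rangle$. We claim that $t\leq s$, and may assume $t>0$. The objectives minimized by $p_k$ and $w_k$ are $s^{-2}$-strongly convex. The second exceeds the first at $p_k$ by at most $\rho^ks^{-1}\langle u_k,z_k-p_k\rangle$. The first exceeds the second at $w_k$ by at most $\rho^ks^{-1}\langle u_k,w_k-z_k\rangle$. Adding the two strong convexity inequalities, we obtain
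$$
s^{-2}\|w_k-p_k\|^2\leq\rho^ks^{-1}\langle u_k,w_k-p_k\rangle.
$$
So $\rho^kt\leq\|w_k-p_k\|\leq s\rho^k$, as claimed.

Let $D_j=\rho^{-k}(z_{k+j}-z_k)=\sum_{i<j}\rho^iu_{k+i}$ for $1\leq j\leq\infty$. Since $\rho<q$, we have $1-\rho>s$. The orthogonality relations then give
$$
\|D_j\|\leq\frac1s,\qquad\tfrac12\|D_j\|^2\leq\frac{1-\rho^{2j}}{2(1-\rho^2)}+\frac{\varepsilon}{s^2},\qquad\langle u_k,D_j\rangle\geq1-\frac\varepsilon s,
$$
and, for finite $j$,
$$
\langle w,D_j\rangle\geq t-\frac\varepsilon s\|w\|,\qquad\rho^j|\langle u_{k+j},w-D_j\rangle|\leq\varepsilon\Big(\|w\|+\frac1s\Big).
$$
The first three bounds with $j=\infty$, together with the choice of $B$, give $\Psi_k(z)\leq0$. As $k$ is arbitrary, $\Psi(z)=0=\min\Psi$. Hence $\varphi(z)=0$, $\nabla\varphi(z)=0$ and $\prox_\Psi(z)=z$.

For finite $j\geq1$, the quantity $\rho^{-2k}[\Psi_{k+j}(w_k)-\Psi_k(w_k)]$ equals
$$
\tfrac12\|D_j\|^2-\langle w,D_j\rangle+\frac{t-\rho^j\langle u_{k+j},w-D_j\rangle}{s}+\frac{2\varepsilon}{s^2}\big(\rho^j\|w-D_j\|-\|w\|\big)-B(1-\rho^{2j}).
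$$
When the bounds above are inserted, the coefficient of $\|w\|$ is at most $2\varepsilon/s-2\varepsilon(1-\rho)/s^2\leq0$. The remaining terms total at most
$$
t\Big(\frac1s-1\Big)-(1-\rho^{2j})\Big(\frac1s-\frac1{1-\rho^2}\Big)+\frac{8\varepsilon}{s^3}\leq\frac{\rho^2-q^2+8\varepsilon/s^2}{s}<0,
$$
by $t\leq s$ and \eqref{eq:cond}. This bound is uniform in $j$. The function $\sup_{j\geq1}\Psi_{k+j}$ is finite and convex, hence continuous, so $\Psi=\max\{\Psi_0,\ldots,\Psi_k\}$ near $w_k$. Proximal maps are continuous, and a local minimizer of a convex function is global. So these two functions have the same proximal points and the same envelope near $x_k$. This proves {\bf a1} and shows that $w_k=\prox_\Psi(x_k)$.

By nonexpansiveness and \eqref{eq:cond},
$$
\|x_k-z\|\geq\|w_k-z\|\geq\langle u_k,z-w_k\rangle\geq(1-\varepsilon/s-s)\rho^k\geq q\rho^k/2.
$$
Since $\|z\|\leq1/s$, property {\bf a3} holds as well.
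\end{proof}

\noindent{\bf [Proof of Theorem \ref{th:lip}]}. The upper bound is Lemma~\ref{l:tm}. Suppose that $\rho>0$ satisfies \eqref{eq:cond} with $\vartheta=\theta$. By continuity, it also does so for some $\vartheta<\theta$. Lemmas~\ref{l:lipfam}, \ref{l:embed} and \ref{l:diag} then give $q(\mathcal L_n)\geq\rho$. The condition holds for all small $\rho>0$. It also holds whenever $\rho^2$ is less than the left side of the inequality in the theorem, since then $\rho<q_*$. \qed

Combining Theorems~\ref{th:main} and \ref{th:lip}, we obtain:

\begin{corollary}
For no $n\geq1$ does a method converge locally superlinearly on all of $\mathcal L_n$, or on all of $\mathcal M_n$. Moreover,
$$
\lim_{n\to\infty}q(\mathcal L_n)=1-\sqrt{\frac{1-\theta}{1+\theta}}\;<\;\theta=\lim_{n\to\infty}q(\mathcal M_n).
$$
\end{corollary}

\begin{remark}
For $f(t)=Kt^2/2-t$, the two classes differ only in whether the Lipschitz inequality is required for all pairs of points or only along rays from $x_*$. This makes no difference to the Gauss-Newton method, but it decides whether acceleration is possible. In the limit of large $n$, and for $\theta$ close to $1$, reducing the error by a factor $e$ takes about $\sqrt{2/(1-\theta)}$ evaluations in the first case and about $1/(1-\theta)$ in the second.
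\end{remark}

\subsection{Optimal rate under Smale's condition}
Let $\gamma>0$, $R=1/\gamma$ and $f(t)=t/(1-\gamma t)-2t$, so that $\theta=2c\beta^2\gamma$. This is the majorant function used in \cite{FGO} for analytic maps. Let $\mathcal S_n\subset\mathcal M_n$ consist of the pairs for which $F$ is analytic and $\|F^{(k)}(x_*)\|/k!\leq\gamma^{k-1}$ for all $k\geq2$. The following consequence of the classical theory completes the comparison.

\begin{proposition}
There holds $q(\mathcal S_n)=0$ for every $n\geq1$.
\end{proposition}
\begin{proof}
The Hessian of $\frac12\|F\|^2$ at $x_*$ satisfies
$$
F'(x_*)^TF'(x_*)+\sum_{i=1}^mF_i(x_*)\nabla^2F_i(x_*)\succeq(\beta^{-2}-2c\gamma)I=(1-\theta)\beta^{-2}I.
$$
It is positive definite, so Newton's method for \eqref{eq:p} converges locally quadratically (see \cite{DS}).
\end{proof}

\end{document}
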